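# Finite-Sample Uniform Risk Control in Two or More Stages at Optimal Cost, with Application to Ranked Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval and ranking pipeline has one threshold per stage. Its operator needs a set of thresholds from which any member can be chosen without losing risk control. Xu, Ying, Guo and Wei (2024) construct such a set by two-stage conformal risk control, but its second-stage guarantee is asymptotic and concerns a fixed finite grid. We give a procedure with a uniform guarantee at every sample size, for any number of stages, without data splitting or a feasibility assumption. At every regular distribution its unused risk budget is $(\omega+o(1))/\sqrt n$, where $\omega$ is the Gaussian width of the relevant face of the feasible region. A local minimax bound shows that no valid, consistent procedure improves this constant. For ranked retrieval losses no grid is needed, and we also give a closed-form correction of $(1+o(1))\sqrt{2k\alpha/n}$ for stage $k$ at level $\alpha$.

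## 1 Introduction

Predictions are easier to rely on when they come with error guarantees. Conformal risk control (CRC) supplies one for any pretrained model (Angelopoulos et al., 2024). Given $n$ calibration examples and a monotone loss with one threshold, it controls the expected loss by lowering the empirical risk budget by $O(1/n)$.

A search engine has at least two thresholds, one for retrieval and one for ranking, and either can be loosened to compensate for the other. Xu et al. (2024) therefore ask for *uniform* control, which bounds the expected largest risk in a whole set of threshold pairs. Their Theorem 2 and Corollary 1 treat the set of pairs that satisfy both CRC inequalities, and control the second-stage risk as $n\to\infty$. Their finite-sample variant, Corollary 2, splits the sample and needs a threshold known in advance to be feasible. It returns a rectangle, which offers no trade-off between the stages.

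We obtain uniform control in finite samples and determine its exact first-order cost.

- Theorem 1 gives finite-sample uniform control under the hypotheses of their asymptotic result, for any number of stages.
- Theorem 2 computes the cost at each regular distribution. It also shows that the uncorrected CRC set fails in finite samples.
- Theorem 3 shows that this cost is optimal, including its constant.
- Theorem 4 gives a closed-form, grid-free correction for a class containing the ranked retrieval losses.

### Related work

**Conformal prediction.** Andéol et al. (2025) obtain finite-sample two-stage control without splitting. Joshi et al. (2025) treat any number of stages with a different monotonicity pattern. Each certifies one prescribed parameter vector. The stability bounds of Angelopoulos (2026) and the improvement of CRC by Bai and Ramdas (2026) also concern the output of one selection rule.

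Whole sets can be certified by union bounds, as in learn-then-test (Angelopoulos et al., 2021) and Theorem 1 of Xu et al. (2024). The closest bound in expectation is that of Aldirawi et al. (2026). Their correction has order $\sqrt{\log(m)/n}$ for $m$ candidates, or $\sqrt{\log(n)/n}$ for Lipschitz losses. Their lower bound is a worst-case rate for the CRC selector. Our upper and lower bounds agree in the constant at each regular distribution, and the lower bound covers all consistent procedures.

**Resampling and empirical processes.** Resampling over an estimated boundary is known from intersection bounds (Chernozhukov et al., 2013). Nguyen et al. (2024) use localized resampling for asymptotic high-probability risk control. Our statistic is a localized, averaged form of the maximum discrepancy of Bartlett et al. (2002). Classical symmetrization loses a constant factor here. To avoid that loss, we combine Lindeberg replacement for a smoothed maximum (Chatterjee, 2005) with the self-concordance estimate of Bach (2010). The lower bound follows the Hájek–Le Cam method (van der Vaart, 1998). Theorem 4 uses the shifting operation of Erdős et al. (1961) and a Gaussian comparison in the spirit of Adler and Brown (1986).

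**Ranked retrieval.** Angelopoulos et al. (2023) apply learn-then-test to recommendation. He et al. (2026) choose cascade thresholds jointly by dividing a confidence budget among the values of one threshold. The retrieval and ranking losses used here are those of Xu et al. (2024).

## 2 Problem setup

There are $K$ stages, with parameter $\theta\in\Theta=\Theta_1\times\dots\times\Theta_K$. Each $\Theta_k$ is either $[0,1]$ or a finite subset containing $1$. Observation $i$ gives losses $L_i^{(k)}:\Theta\to[0,1]$ for $k\le K$. The loss $L_i^{(k)}$ depends only on $\theta_{1:k}$, is non-increasing and right-continuous in each coordinate, and vanishes at $\mathbf 1=(1,\dots,1)$.

The $n\ge2$ observations are i.i.d. with law $P$. Write
$$R^{(k)}(\theta)=\mathbb E L_1^{(k)}(\theta),\qquad \widehat R^{(k)}(\theta)=\frac1n\sum_{i=1}^nL_i^{(k)}(\theta).$$
Given levels $\alpha_k\in(0,1)$, we seek a data-dependent set $\mathcal R$ such that
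$$\mathbb E\sup_{\theta\in\mathcal R}R^{(k)}(\theta)\le\alpha_k,\qquad k=1,\dots,K.\tag{1}$$
Our sets have the form
$$\mathcal R=\{\mathbf 1\}\cup\bigl\{\theta:\widehat R^{(k)}(\theta)\le\alpha_k-\Delta_k\text{ for all }k\bigr\},\qquad \Delta_k\ge0.\tag{2}$$
For $K=2$ and $\Delta_k=(1-\alpha_k)/n$, this is the set in Corollary 1 of Xu et al. (2024).

**Assumption 1.** At least one of the following holds.

(a) The sets $\Theta_1,\dots,\Theta_{K-1}$ are finite. In this case put $N=(Kn+1)\prod_{j<K}|\Theta_j|$.

(b) Every loss is submodular: $L(\theta\vee\theta')+L(\theta\wedge\theta')\le L(\theta)+L(\theta')$. In this case put $N=(K^2n+1)^K$.

Case (a) contains the setting of Xu et al., where all grids are finite.

### 2.1 Loss structure in ranked retrieval

A document reaches the user only if it passes every filter. Accordingly, call $L^{(k)}$ a *cascade loss* if there are i.i.d. random probability measures $\mu_i$ on $[0,1]^k$ with
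$$L_i^{(k)}(\theta)=\mu_i(C_\theta),\qquad C_\theta=\{z:z_j>\theta_j\text{ for some }j\le k\}.\tag{3}$$
For each $z$, the indicator of $z\in C_\theta$ is submodular in $\theta$. Cascade losses therefore satisfy Assumption 1(b).

## 3 Multi-stage risk control

### 3.1 Finite-sample uniform risk control

Fix $\eta>0$, for example $\eta=n^{-1/4}$, and define
$$\tau=\frac1n\sqrt{\frac{(n+3)\log(4KNn)}2},\qquad D(v)=(1+\eta)\Bigl(v+\frac{\log N}{\eta n}+\frac3n\Bigr).$$
Let $\sigma$ be a uniformly random arrangement of $\lceil n/2\rceil$ entries $1$ and $\lfloor n/2\rfloor$ entries $-1$. If $n$ is odd, one entry $-1$ is replaced by $-2$ before arranging. Thus $\sum_i\sigma_i=0$.

**Procedure:**

1. **Calibrate the first stage by CRC.** Set $\Delta_1=(1-\alpha_1)/n$.
2. **Locate the boundary.** For each $k\ge2$, let
$$\widehat{\mathcal B}_k=\bigl\{\theta:\widehat R^{(k)}(\theta)>\alpha_k-2\tau-D(\tau),\ \ \widehat R^{(l)}(\theta)\le\alpha_l+2\tau\text{ for all }l\bigr\}.$$
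3. **Measure the fluctuation along it.** With the data held fixed, let
$$\widehat V_k=\mathbb E_\sigma\sup_{\theta\in\widehat{\mathcal B}_k}\frac1n\sum_{i=1}^n\sigma_iL_i^{(k)}(\theta).$$
Put $\widehat V_k=0$ if $\widehat{\mathcal B}_k$ is empty. Jensen's inequality gives $\widehat V_k\ge0$.
4. **Return the set (2).** Use $\Delta_k=D(\widehat V_k)$ if $D(\tau)\le\alpha_k$. Otherwise use $\Delta_k=\sqrt{\log(N)/(2n)}+1/n$.

The condition in step 4 does not involve the data. With $\eta=n^{-1/4}$ it holds for all large $n$.

**Theorem 1.** *Under Assumption 1, the procedure satisfies (1) for every $n\ge2$ and every $\eta>0$.*

The same proof applies when $\widehat V_k$ is the positive part of an average over any fixed number of draws of $\sigma$. Monte Carlo evaluation therefore needs no further correction.

### 3.2 Optimal use of the risk budget

Fix a stage $k\ge2$. For a prefix $\lambda\in\Theta_1\times\dots\times\Theta_{k-1}$, define the *attained risk*
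$$A_k(\lambda)=\sup\{R^{(k)}(\theta):\theta\in\mathcal R,\ \theta_{1:k-1}=\lambda\},\qquad\sup\emptyset=0.$$
A user who picks $\lambda$ and then the most aggressive certified $k$th threshold leaves the budget $\alpha_k-\mathbb EA_k(\lambda)$ unused.

The $k$th face of the feasible region and its Gaussian width are
$$\mathcal F_k=\{\theta:R^{(k)}(\theta)=\alpha_k,\ R^{(l)}(\theta)\le\alpha_l\text{ for all }l\},\qquad \omega_k(P)=\mathbb E\sup_{\theta\in\mathcal F_k}G(\theta).$$
Here $G$ is a separable centered Gaussian process with the covariance of $L_1^{(k)}$.

Write $\theta_\lambda(\gamma)=(\lambda,\gamma,1,\dots,1)$. Call $\lambda$ *regular* if there are $\gamma^-<\gamma^+$ with
$$R^{(k)}(\theta_\lambda(\gamma^+))<\alpha_k<R^{(k)}(\theta_\lambda(\gamma^-)),\qquad R^{(l)}(\theta_\lambda(\gamma^-))<\alpha_l\quad(l\ne k).$$

**Assumption 2.** We have $\Theta_k=[0,1]$, and the risks under $P$ are continuous. The face $\mathcal F_k$ is nonempty, and its points with a regular prefix are dense in it.

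For example, let $K=k=2$ and $\Theta=[0,1]^2$. The assumption holds if the risks are continuous and strictly decreasing in their arguments, and some $\lambda$ has $R^{(1)}(\lambda)<\alpha_1$ and $R^{(2)}(\lambda,0)>\alpha_2$. Individual losses may have jumps.

For a bounded function $h$ of one observation with $\mathbb E_Ph=0$, define the local alternatives
$$dP_{n,h}=(1+h/\sqrt n)\,dP.$$
Under $\mathbb E_{n,h}$, both the sample and the attained risk refer to $P_{n,h}$. The face and the regular prefixes always refer to $P$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\eta\to0$ and $\eta\sqrt n/\log n\to\infty$. For every regular $\lambda$ and every $h$, the procedure has $A_k(\lambda)\to\alpha_k$ in probability, and*
$$\sqrt n\,\bigl(\alpha_k-\mathbb E_{n,h}A_k(\lambda)\bigr)\longrightarrow\omega_k(P).\tag{4}$$
*In contrast, the set (2) with $\Delta_l=(1-\alpha_l)/n$ for all $l$ satisfies, under $P$,*
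$$\liminf_n\sqrt n\Bigl(\mathbb E\sup_{\theta\in\mathcal R}R^{(k)}(\theta)-\alpha_k\Bigr)\ge\omega_k(P).\tag{5}$$

The width is positive unless any two points of $\mathcal F_k$ have the same loss almost surely. When it is positive, (5) shows that the uncorrected set violates (1) at every large $n$. It then also does so on a sufficiently fine finite grid.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Consider any sequence of possibly randomized set-valued procedures satisfying (1) under all the laws $P_{n,h}$. Assume it is consistent: under $P$, $A_k(\lambda)\to\alpha_k$ in probability for every regular $\lambda$. Then*
$$\sup_h\ \sup_{\lambda\ \mathrm{regular}}\ \limsup_n\sqrt n\,\bigl(\alpha_k-\mathbb E_{n,h}A_k(\lambda)\bigr)\ge\omega_k(P).$$

Our procedure is therefore locally asymptotically minimax at every $P$ satisfying the assumptions. Consistency excludes rules such as tossing a coin between accepting everything and accepting nothing.

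The width depends only on the increments of $G$, so noise common to the whole face costs nothing. For $K=2$ and $m$ first-stage thresholds, the Gaussian maximal inequality gives $\omega_2(P)\le\sqrt{2\alpha_2(1-\alpha_2)\log m}$. This is the cost of a union bound. The width can be far smaller when nearby thresholds have similar losses.

### 3.3 A closed-form correction for cascade losses

For independent standard Brownian motions $W_1,\dots,W_k$, let
$$\kappa_k=\mathbb E\max\Bigl\{\sum_{j=1}^kW_j(s_j):s_j\ge0,\ \sum_js_j=1\Bigr\}.$$

**Theorem 4.** *Let $L^{(k)}$ be a cascade loss.*

*(i) For every $n$, and on any grid or the continuum, the set (2) satisfies the $k$th inequality in (1) with*
$$\Delta_k=\frac1{1-(2\pi n)^{-1/2}}\sqrt{\frac{2k\alpha_k}n}.\tag{6}$$

*(ii) If $\mathcal F_k\neq\emptyset$, then $\omega_k(P)\le\kappa_k\sqrt{\alpha_k}$. Equality holds for some $P$ whenever $k\alpha_k<1$. Moreover, $\kappa_2=2/\sqrt\pi$ and $\kappa_k\le\sqrt{2k}$.*

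The corrections of Theorems 1 and 4 may be mixed across stages, provided the choice is made before seeing the data.

## 4 Application to ranked retrieval

### 4.1 Loss functions for the two stages

Let the retrieval and ranking models give scores in $[0,1]$. Associate with document $d$ for query $q_i$ the point
$$z_i(d)=\bigl(1-\mathcal M_{\rm retrieval}(q_i,d),\ 1-\mathcal M_{\rm rank}(q_i,d)\bigr).$$
At thresholds $(\lambda,\gamma)$, the document is retrieved if the first coordinate is at most $\lambda$. It is displayed if the second is also at most $\gamma$.

The retrieval loss of Xu et al. (2024) is the fraction of relevant documents that are not retrieved. It has the form (3), with equal masses at their first coordinates.

Their ranking loss is one minus a modified nDCG. If $d_{i,(1)},d_{i,(2)},\dots$ are the target documents in order of true relevance, it has the form (3) with
$$\mu_i\ \propto\ \sum_j\frac{\delta_{z_i(d_{i,(j)})}}{\log(j+1)}.$$
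A query with no target documents is given loss zero, that is, $\mu_i=\delta_0$. Theorems 1 and 4 thus apply with $\Theta=[0,1]^2$ and arbitrary score distributions.

### 4.2 Parameter pair selection

By (1), any pair selected from $\mathcal R$ using the calibration data controls both expected test losses. One may minimize the displayed set size, the ranking cost, or an objective chosen after inspecting the data.

For a numerical comparison, take $n=5000$, $\alpha_2=0.1$ and the $51\times51$ grid of Xu et al. Formula (6) gives a correction of $0.0090$, which does not change when the grid is refined. The Hoeffding-based correction in Theorem 1 of Aldirawi et al. (2026) is $0.031$ for this many candidates. For the adaptive procedure, the leading term in (4) is at most $2\sqrt{\alpha_2/(\pi n)}\approx0.0050$, although its lower-order terms still matter at this sample size. These figures are evaluations of formulas, not experiments.

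## 5 Conclusion & Discussion

Uniform multi-stage risk control is possible at every sample size using all the calibration data at every stage. Its first-order cost is the Gaussian width of a face of the feasible region.

**Scope of optimality.** Validity holds in finite samples, whereas optimality is asymptotic and requires Assumption 2. We do not claim that the lower-order terms are optimal. At moderate sample sizes, (6) may be the smaller correction.

**A single pair.** Theorem 3 concerns the uniform guarantee. If only one prescribed pair is needed, the method of Andéol et al. (2025) remains available.

## Appendix A: Theoretical results

When a stage $k$ is fixed, we drop its index from $L$, $R$, $\widehat R$, $\alpha$ and $A$.

The set (2) is closed under increasing coordinates. By right-continuity, $\sup_{\mathcal R}R$ is the increasing limit of the maxima over $\mathcal R\cap\Theta'$, where $\Theta'$ replaces each interval factor of $\Theta$ by a dyadic grid. It therefore suffices to prove (1) on each such finite $\Theta'$, with the procedure unchanged. The supremum defining $\widehat V_k$ can likewise be taken over the union of these grids, so it is measurable.

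### A.1 Two lemmas

A *box* is a product of order intervals of the sets $\Theta_j$.

**Lemma 1.** *Under Assumption 1, for each integer $p\ge1$ there is a nonrandom partition of $\Theta$ into boxes on each of which $\bar R=\sum_lR^{(l)}$ varies by at most $1/p$. The number of boxes is at most the value of $N$ with $p$ in place of $n$.*

**Proof.** In case (a), fix the first $K-1$ coordinates and partition the last by the value of $\lfloor p\bar R\rfloor$.

In case (b), let $\bar R_j(t)$ be $\bar R$ with coordinate $j$ equal to $t$ and all others equal to $1$. Changing one coordinate at a time and using submodularity gives, for $\theta\le\theta'$,
$$\bar R(\theta)-\bar R(\theta')\le\sum_j\bigl(\bar R_j(\theta_j)-\bar R_j(\theta'_j)\bigr).$$
Partition $\Theta_j$ by the value of $\lfloor Kp\bar R_j\rfloor$ and take products. Any two points of a box lie between their meet and join, which are in the same box. ∎

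**Lemma 2.** *Let $X_1,\dots,X_n$ be independent mean-zero random vectors with at most $N$ coordinates, all in $[-1,1]$. For fixed numbers $\sigma_i$ with $|\sigma_i|\ge1$ and any $\eta>0$,*
$$\mathbb E\max_j\sum_iX_{ij}\le(1+\eta)\Bigl(\mathbb E\max_j\sum_i\sigma_iX_{ij}+\frac{\log N}\eta\Bigr).$$

**Proof.** Put $c=1+\eta$, $\beta=\eta/c$ and $a=2\beta$. The function $F(x)=\beta^{-1}\log\sum_je^{\beta x_j}$ satisfies
$$\max_jx_j\le F(x)\le\max_jx_j+\beta^{-1}\log N.$$
Fix vectors $w$ and $x$ with $\|x\|_\infty\le1$, and let
$$g(t)=F(w+tx)-F(w)-t\langle\nabla F(w),x\rangle.$$
Give index $j$ probability proportional to $e^{\beta(w_j+tx_j)}$. Then $g''(t)$ is $\beta$ times the variance of $x_j$, and $g'''(t)$ is $\beta^2$ times its third central moment. Hence $|g'''|\le ag''$, which gives
$$g''(0)e^{-a|t|}\le g''(t)\le g''(0)e^{a|t|}.$$

We integrate twice and use two elementary bounds:
$$e^a-1-a\le\frac{a^2}{2-a}\quad(0<a<2),\qquad e^{-y}-1+y\ge\frac{y^2}{2+y}\quad(y\ge0).$$
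Both follow from $(2+y)e^{-y}\ge2-y$ for $y\ge0$. Since $2-a=2/c$ and $2+ac=2c$, every $t$ with $|t|\ge c$ satisfies
$$g(1)\le\frac{g''(0)}{2-a}=\frac c2\,g''(0)=\frac{c^2g''(0)}{2+ac}\le g(t).$$

Take $x=X_i$ and $t=c\sigma_i$. The linear terms have mean zero, so $\mathbb EF(w+X_i)\le\mathbb EF(w+c\sigma_iX_i)$. Replacing the summands one at a time gives
$$\mathbb EF\Bigl(\sum_iX_i\Bigr)\le\mathbb EF\Bigl(c\sum_i\sigma_iX_i\Bigr).$$
The bounds on $F$ finish the proof. ∎

### A.2 Proof of Theorem 1

For the first stage, let $\hat\lambda$ be the least $\lambda$ with $\sum_iL_i^{(1)}(\lambda)\le(n+1)\alpha_1-1$, or $1$ if there is none. For i.i.d. non-increasing, right-continuous losses in $[0,1]$ that vanish at $1$, Theorem 1 of Angelopoulos et al. (2024) gives $\mathbb ER^{(1)}(\hat\lambda)\le\alpha_1$. Every $\theta\in\mathcal R$ has $\theta_1\ge\hat\lambda$, so the first-stage claim follows.

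**Reduction to $N$ points.** Fix $k\ge2$ and a finite grid $\Theta'$. Apply Lemma 1 with $p=n$. Let $\mathcal N$ consist of the largest point of $\Theta'$ in each box that meets $\Theta'$. Then $|\mathcal N|\le N$ and $\mathbf 1\in\mathcal N$.

Moving a point of $\mathcal R\cap\Theta'$ to its representative keeps it in $\mathcal R$ and lowers its risk by at most $1/n$. It thus suffices to show
$$\mathbb EM\le\alpha-\frac1n,\qquad M=\max_{\mathcal R\cap\mathcal N}R.\tag{7}$$

**The case $D(\tau)>\alpha$.** Here $\Delta_k$ is deterministic. If $\Delta_k>\alpha$, then $\mathcal R=\{\mathbf 1\}$ and (1) holds directly. Otherwise
$$M\le\alpha-\Delta_k+\max_{\mathcal N}(R-\widehat R).$$
By Hoeffding's lemma, the last maximum has mean at most $\sqrt{\log(N)/(2n)}$. This gives (7).

**The case $D(\tau)\le\alpha$.** Let $\mathcal E$ be the event that $|\widehat R^{(l)}-R^{(l)}|<\tau$ on $\mathcal N$ for all $l$. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le1/(2n)$. Define the nonrandom set
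$$\mathcal B=\{\theta\in\mathcal N:R(\theta)\ge\alpha-\tau-D(\tau),\ R^{(l)}(\theta)\le\alpha_l+\tau\text{ for all }l\}.$$
On $\mathcal E$ we have $\mathcal B\subset\widehat{\mathcal B}_k$. Also, on $\mathcal E$, every point of $\mathcal R\cap\mathcal N$ either belongs to $\mathcal B$ or has $R<\alpha-\tau-D(\tau)$.

If $\mathcal B$ is empty, then $M\le\alpha-D(\tau)+1_{\mathcal E^c}$. Since $D(\tau)\ge3/n$, this gives (7).

Otherwise put
$$Z=\max_{\mathcal B}(R-\widehat R),\qquad V_\sigma=\max_{\theta\in\mathcal B}\frac1n\sum_i\sigma_iL_i(\theta),\qquad V=\mathbb E_\sigma V_\sigma.$$
We claim that
$$M-\alpha\le Z-D(V\wedge\tau)+2\cdot1_{\mathcal E^c}.\tag{8}$$

On $\mathcal E$ we have $\widehat V_k\ge V$, so every $\theta\in\mathcal R$ has $\widehat R(\theta)\le\alpha-D(V\wedge\tau)$. For $\theta=\mathbf 1$ this uses $D(\tau)\le\alpha$. Accepted points of $\mathcal B$ therefore satisfy $R-\alpha\le Z-D(V\wedge\tau)$. The other accepted points of $\mathcal N$ satisfy
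$$R-\alpha<-\tau-D(\tau)\le Z-D(V\wedge\tau).$$
Off $\mathcal E$, use $M-\alpha\le1-\alpha$ and $Z-D(V\wedge\tau)\ge-1-\alpha$. This proves (8).

For each fixed $\sigma$ we have $\sum_i\sigma_i=0$, $\sum_i\sigma_i^2\le n+3$ and $V_\sigma\le1$. Hoeffding's inequality gives
$$\mathbb P(V_\sigma>\tau)\le Ne^{-2n^2\tau^2/(n+3)}\le1/n.$$
By Jensen's inequality, $\mathbb E(V-\tau)^+\le1/n$. Hence $\mathbb E(V\wedge\tau)\ge\mathbb EV-1/n$.

Apply Lemma 2 to $X_i=(R(\theta)-L_i(\theta))_{\theta\in\mathcal B}$ with weights $-\sigma_i$. The unknown function $R$ cancels because the weights sum to zero. Thus
$$\mathbb EZ\le(1+\eta)\Bigl(\mathbb EV+\frac{\log N}{\eta n}\Bigr)\le\mathbb ED(V\wedge\tau)-\frac2n.$$
Taking expectations in (8) gives (7). ∎

### A.3 Proof of Theorem 2

We work under $P_{n,h}$, with $n$ large enough that $P_{n,h}\le2P$ and $D(\tau)\le\min_l\alpha_l$. Write $R_n$ for the risk under $P_{n,h}$ and $R$ for the risk under $P$. Then $\sup|R_n-R|=O(n^{-1/2})$. Let
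$$d(\theta,\theta')=\mathbb E_P|L(\theta)-L(\theta')|\le R(\theta\wedge\theta')-R(\theta\vee\theta').$$
Since $|R_n(\theta)-R_n(\theta')|\le2d(\theta,\theta')$, the function $R_n$ is continuous.

**Step 1: equicontinuity.** Fix one arrangement $\sigma$ for each $n$, and put
$$\mathbb G_n=\sqrt n(\widehat R-R_n),\qquad\mathbb H_n=n^{-1/2}\sum_i\sigma_i(L_i-R_n).$$
Up to an error of $n^{-1/2}$, the process $\mathbb H_n$ is a linear combination of two independent empirical processes, with coefficients bounded by $1$.

The infimum and supremum of $L$ over a box of Lemma 1 are limits along monotone sequences. They therefore form a bracket of $L^1(P)$ size at most $1/p$, and of $L^2(P_{n,h})$ size at most $\sqrt{2/p}$. The bracketing numbers are thus polynomial in the inverse size, uniformly in $n$.

We use the following maximal inequality (van der Vaart, 1998, Lemma 19.36). If a class is bounded by $1$ and has second moments below $\delta^2$, the expected supremum of its absolute empirical process is at most
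$$CJ(\delta)\Bigl(1+\frac{J(\delta)}{\delta^2\sqrt n}\Bigr),\qquad J(\delta)=\int_0^\delta\sqrt{1+\log N_{[\,]}(x)}\,dx.$$
Here $C$ is universal and $N_{[\,]}$ is the $L^2$ bracketing number. Applied to differences of losses, it gives
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E\sup_{d(\theta,\theta')\le\delta}|\mathbb G_n(\theta)-\mathbb G_n(\theta')|=0,\tag{9}$$
and the same statement for $\mathbb H_n$.

The finite-dimensional laws of both processes converge to those of $G$, with bounded second moments. Approximation by finite $d$-nets and (9) have two consequences:

- The sequences $\sup|\mathbb G_n|$ and $\sup|\mathbb H_n|$ are uniformly integrable. This holds for the loss of every stage.
- We have $\mathbb E\sup_{\mathcal F_k}\mathbb H_n\to\omega_k(P)$.

**Step 2: the correction.** Since $\log N=O(\log n)$, we have $\tau+D(\tau)\to0$. Also $\sqrt n\,\tau\to\infty$. For each $\delta>0$, with probability tending to one,
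$$\mathcal F_k\subset\widehat{\mathcal B}_k\subset\{R\ge\alpha-\delta,\ R^{(l)}\le\alpha_l+\delta\text{ for all }l\}.$$
The compact sets on the right decrease to $\mathcal F_k$ as $\delta\downarrow0$. By continuity of $R$, their largest $d$-distance from $\mathcal F_k$ tends to zero.

The set $\widehat{\mathcal B}_k$ is symmetric in the observations. Step 1 therefore gives
$$\sqrt n\,\mathbb E\widehat V_k=\mathbb E\sup_{\widehat{\mathcal B}_k}\mathbb H_n\longrightarrow\omega_k(P).$$
The conditions on $\eta$ imply $\sqrt n\,\mathbb E\Delta_k\to\omega_k(P)$.

For every $l\ge2$, the variable $\sqrt n\,\widehat V_l$ is bounded by an average of copies of the stage-$l$ variable $\sup|\mathbb H_n|$. Hence all the sequences $\sqrt n\,\Delta_l$ are uniformly integrable.

**Step 3: the attained risk.** Fix a regular $\lambda$, and abbreviate $\theta_\lambda(\gamma)$ to $\gamma$. Choose $\gamma^*$ with $R(\gamma^*)=\alpha$.

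Let $\mathcal E_n$ be the event that $\gamma^-$ violates the $k$th constraint in (2) and satisfies all the others, while $\gamma^+$ satisfies all the constraints. It can fail only if an empirical risk at $\gamma^\pm$ deviates by a fixed positive amount, or some $\Delta_l$ exceeds a fixed positive amount. Hoeffding's inequality and the uniform integrability of $\sqrt n\,\Delta_l$ give $\mathbb P(\mathcal E_n^c)=o(n^{-1/2})$.

On $\mathcal E_n$, let $\hat\gamma\in(\gamma^-,\gamma^+]$ be the least accepted value. Then $A(\lambda)=R_n(\hat\gamma)$, and
$$\widehat R(\hat\gamma)\le\alpha-\Delta_k<\widehat R(\gamma)\qquad(\gamma<\hat\gamma).$$
Continuity of $R_n$ yields
$$\mathbb G_n(\hat\gamma)\le\sqrt n\bigl(\alpha-\Delta_k-A(\lambda)\bigr)\le\lim_{\gamma\uparrow\hat\gamma}\mathbb G_n(\gamma).$$
It follows that $A(\lambda)\to\alpha$ in probability. By monotonicity, $d(\hat\gamma,\gamma^*)=|R(\hat\gamma)-\alpha|\to0$ in probability as well.

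Now (9), uniform integrability and the bound on $\mathbb P(\mathcal E_n^c)$ give
$$\mathbb E\Bigl|\sqrt n\bigl(\alpha-\Delta_k-A(\lambda)\bigr)-\mathbb G_n(\gamma^*)\Bigr|\longrightarrow0.\tag{10}$$
Since $\mathbb E\mathbb G_n(\gamma^*)=0$, Step 2 proves (4).

Step 3 also applies when $\Delta_l=(1-\alpha_l)/n$. Take points $\theta^1,\dots,\theta^J\in\mathcal F_k$ with regular prefixes $\lambda^j$. Then (10) and the symmetry of $G$ give
$$\sqrt n\bigl(\mathbb E\max_jA(\lambda^j)-\alpha\bigr)\longrightarrow\mathbb E\max_jG(\theta^j).$$
By the density in Assumption 2, the right side can be made arbitrarily close to $\omega_k(P)$. This proves (5). ∎

### A.4 Proof of Theorem 3

Call the left side of the claimed inequality $u$, and assume $u<\infty$. Take points $\theta^1,\dots,\theta^J\in\mathcal F_k$ with regular prefixes $\lambda^j$. Let $g=(L(\theta^j)-\alpha)_{j\le J}$, with covariance matrix $\Sigma$ under $P$.

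For $t\in\mathbb R^J$, use the perturbation $h=t^\top g$. Write $A_j^t$ for the attained risk at $\lambda^j$ under this law. Validity gives $\mathbb E_{n,h}\max_jA_j^t\le\alpha$. Hence, for every $i$ and $t$,
$$\limsup_n\sqrt n\,\mathbb E_{n,h}\bigl(\max_jA_j^t-A_i^t\bigr)\le u.\tag{11}$$

**Step 1: linearization.** Let $\ell_j$ be the supremum of $L(\theta)$ over accepted $\theta$ with prefix $\lambda^j$, and zero if there are none. We view $\ell_j$ as a function of a fresh observation, and write $Pf$ for integration over that observation. The losses in this supremum form a chain, so monotone convergence gives
$$A_j^t=P\ell_j+n^{-1/2}\,t^\top P(g\ell_j).$$
The function $\ell_j$ lies entirely above or entirely below $L(\theta^j)$. Consistency therefore gives
$$P|\ell_j-L(\theta^j)|=|P\ell_j-\alpha|\longrightarrow0$$
in probability under $P$.

Let $S_n$ be $n^{-1/2}$ times the sum of $g$ over the sample. The log likelihood ratio of the perturbed sample is
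$$t^\top S_n-\tfrac12t^\top\Sigma t+o_P(1).$$
The perturbed laws are thus contiguous, and the preceding convergence holds under them too. With $U_{nj}=\sqrt n(P\ell_j-P\ell_1)$, we obtain
$$\sqrt n(A_j^t-A_i^t)=(U_n+\Sigma t)_j-(U_n+\Sigma t)_i+o_{P_{n,h}}(1).\tag{12}$$

**Step 2: the limit experiment.** Inequality (11) at $t=0$ shows that $U_n$ is bounded in $L^1$ under $P$. Along a subsequence, $(U_n,S_n)$ therefore converges in law under $P$ to some $(U,S)$ with law $Q_0$.

Le Cam's third lemma says that the limit under contiguous alternatives is obtained by weighting with the limiting likelihood ratio (van der Vaart, 1998, Theorem 6.6). For every $t$, the limit along this subsequence is thus
$$dQ_t=\exp\bigl(t^\top S-\tfrac12t^\top\Sigma t\bigr)\,dQ_0.$$
The variable in (11) is nonnegative. Equation (12) and Fatou's lemma for weak convergence give
$$\mathbb E_{Q_t}\bigl[\max_j(U+\Sigma t)_j-(U+\Sigma t)_i\bigr]\le u\qquad\text{for all }i,t.\tag{13}$$

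**Step 3: a Gaussian prior.** Draw $t\sim N(0,vI)$, and then $(U,S)\sim Q_t$. Given $(U,S)$, the vector $t$ is Gaussian with the nonrandom covariance $(\Sigma+I/v)^{-1}$. Therefore
$$U+\Sigma t=b+G_v,$$
where $b$ is a function of $(U,S)$, and $G_v$ is an independent centered Gaussian vector with covariance $\Sigma(\Sigma+I/v)^{-1}\Sigma$.

Averaging (13) over $t$ shows that all differences $b_j-b_i$ are integrable. Choose $i$ to minimize $\mathbb E(b_i-b_1)$. Then $\mathbb E(b_j-b_i)\ge0$ for every $j$, and Jensen's inequality gives
$$u\ge\mathbb E\max_j(b_j-b_i+G_{v,j})\ge\mathbb E\max_jG_{v,j}.$$
As $v\to\infty$, the covariance of $G_v$ tends to $\Sigma$. Thus $u\ge\mathbb E\max_jG(\theta^j)$. Taking the supremum over the chosen points gives $u\ge\omega_k(P)$. ∎

### A.5 Proof of Theorem 4

Let $\bar\mu=\mathbb E\mu_1$, so that $R(\theta)=\bar\mu(C_\theta)$. Write $C_\theta^j=\{z:z_l>\theta_l\text{ for some }l\le j\}$, with $C_\theta^0=\emptyset$, and put
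$$s_j(\theta)=\bar\mu(C_\theta^j\setminus C_\theta^{j-1}).$$
Then $\sum_js_j(\theta)=R(\theta)$.

**Part (i), step 1: a Poisson bound.** Work on a finite grid $\Theta'$. Let $\Pi$ be a Poisson process with intensity $n\bar\mu$. We show that, for $0<\varepsilon<1$,
$$\mathbb E\max_\theta\bigl\{(1-\varepsilon)nR(\theta)-\Pi(C_\theta)\bigr\}\le\frac k{2\varepsilon}.\tag{14}$$

The grid cuts $[0,1]^k$ into finitely many cells. The left side of (14) is continuous in their masses, so we may assume that these are multiples of $1/q$ for an integer $q$. Represent $\bar\mu$ by $q$ labelled atoms of mass $1/q$. Give the atoms independent weights $w_c$ distributed as $(1-\varepsilon)n/q-\mathrm{Poisson}(n/q)$. The left side of (14) is then $\mathbb E\max_\theta w(C_\theta)$, where $w$ of a set is its total weight.

Add $kq$ new atoms $e_{j,a}$, for $j\le k$ and $a\le q$, with independent weights of the same law. The *shift* $e\to c$ acts on an indexed family of sets by replacing $e$ with $c$ in each set that contains $e$ but not $c$.

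A shift cannot increase the expected maximum weight. Indeed, condition on all other weights and on the unordered pair $\{w_c,w_e\}$. The maxima before and after the shift have the forms
$$\max(a_0,\ a_c+w_c,\ a_e+w_e)\qquad\text{and}\qquad\max\bigl(a_0,\ (a_c\vee a_e)+w_c\bigr),$$
with constants that may equal $-\infty$. Delete from the first maximum the term with the smaller of $a_c,a_e$. By exchangeability of $w_c,w_e$, what remains has the law of the second maximum.

Now start from the family
$$E_\theta=\{e_{j,a}:j\le k,\ a\le qs_j(\theta)\}.$$
For $j=1,\dots,k$, and within each $j$ for $a=1,\dots,q$, apply the shifts $e_{j,a}\to c$ as $c$ runs through the original atoms in decreasing order of coordinate $j$. This sequence does not depend on $\theta$.

Each pass replaces $e_{j,a}$, if present, by the first atom in that order that is not yet in the set. By induction, the original atoms in the set after round $j$ are exactly those of $C_\theta^j$. The final family is therefore $(C_\theta)$, and
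$$\mathbb E\max_\theta w(C_\theta)\le\mathbb E\max_\theta w(E_\theta)\le k\,\mathbb E\sup_{t\ge0}\{(1-\varepsilon)t-\Pi_0(t)\},$$
where $\Pi_0$ is a unit-rate Poisson process.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the process $\exp\{2\varepsilon((1-\varepsilon)t-\Pi_0(t))\}$ is a supermartingale. The last supremum thus exceeds $y$ with probability at most $e^{-2\varepsilon y}$. Integration proves (14).

**Part (i), step 2: return to the sample.** Given the data, draw one point from each $\mu_i$ independently. Arrange these points in random order, and append fresh independent draws from $\bar\mu$. Unconditionally, the resulting sequence is i.i.d. with law $\bar\mu$.

Let $\Pi$ consist of its first $\nu$ terms, where $\nu\sim\mathrm{Poisson}(n)$ is independent. Then $\Pi$ is a Poisson process with intensity $n\bar\mu$. Using $\mathbb E(\nu-n)^+=n\,\mathbb P(\nu=n)$, we get
$$\mathbb E[nR(\theta)-\Pi(C_\theta)\mid\text{data}]=\rho n\bigl(R(\theta)-\widehat R(\theta)\bigr),\tag{15}$$
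where $\rho=1-\mathbb P(\nu=n)\ge1-(2\pi n)^{-1/2}$ by Stirling's bound.

If $\Delta_k>\alpha$, then $\mathcal R=\{\mathbf 1\}$ and there is nothing to prove. Otherwise put $\varepsilon=\sqrt{k/(2n\alpha)}$. The inequality $\Delta_k\le\alpha$ implies $2\varepsilon\le\rho$.

Let $\hat\theta$ maximize $R$ on $\{\theta\in\Theta':\widehat R(\theta)\le\alpha-\Delta_k\}$, a set that contains $\mathcal R\cap\Theta'$. Put $\bar M=\mathbb ER(\hat\theta)$. Evaluating (15) at $\hat\theta$ and applying (14) gives
$$\rho n(\bar M-\alpha+\Delta_k)-\varepsilon n\bar M\le\frac k{2\varepsilon}.$$
By (6),
$$\rho n\Delta_k\ge\sqrt{2kn\alpha}=\varepsilon n\alpha+\frac k{2\varepsilon}.$$
Hence $(\rho-\varepsilon)(\bar M-\alpha)\le0$, so $\bar M\le\alpha$.

**Part (ii).** For two parameters $\theta,\theta'$, put
$$x_j=\bar\mu(C_\theta^j\setminus C_{\theta'}^j),\qquad y_j=\bar\mu(C_{\theta'}^j\setminus C_\theta^j).$$
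If $\theta_j\ge\theta'_j$, then $x_j\le x_{j-1}$. Otherwise $y_j\le y_{j-1}$. In addition,
$$x_j-y_j=x_{j-1}-y_{j-1}+s_j(\theta)-s_j(\theta').$$
In both cases $x_j\le x_{j-1}+(s_j(\theta)-s_j(\theta'))^+$. Sum over $j$ and add the symmetric bound for $y_k$ to obtain
$$\mathbb E(G(\theta)-G(\theta'))^2\le\mathbb E|L(\theta)-L(\theta')|\le x_k+y_k\le\sum_j|s_j(\theta)-s_j(\theta')|.$$

The right side is the increment variance of the process $\sum_jW_j(s_j(\theta))$. The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Since $\sum_js_j=\alpha$ on $\mathcal F_k$, Brownian scaling gives $\omega_k(P)\le\kappa_k\sqrt\alpha$.

For equality, let $\mu_i$ be the point mass at a uniform point on a uniformly chosen coordinate axis of $[0,1]^k$, and let the other stages have zero loss. Then $s_j=(1-\theta_j)/k$, which ranges over the whole simplex of total mass $\alpha$ when $k\alpha<1$. On $\mathcal F_k$ the increment bounds above are equalities.

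For $k=2$, the process $W_1(s)+W_2(1-s)-W_2(1)$ is a Brownian motion of variance $2s$. The reflection principle gives $\kappa_2=2/\sqrt\pi$.

Finally, for every $c>0$,
$$\kappa_k\le c+k\,\mathbb E\sup_{s\ge0}(W_1(s)-cs)=c+\frac k{2c}.$$
Taking $c=\sqrt{k/2}$ gives $\kappa_k\le\sqrt{2k}$. ∎
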